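# The optimal Berry–Esseen exponent in kernel density estimation for random fields with $\mathbb L^2$ dependence of order $\alpha\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Kolmogorov distance between the normal law and the Parzen–Rosenblatt estimator, centred at its mean and scaled by its limiting variance. The observations form a stationary function of an i.i.d. field on $\mathbb Z^d$, with a Lipschitz density and bounded pair densities. The kernel is a Lipschitz probability density which, with its derivative, decays at least quadratically. Suppose that the $\mathbb L^2$ physical dependence coefficients satisfy $\sum_i|i|^{d\alpha}\delta_i<\infty$ with $\alpha\ge4$. We prove that the best rate which can be guaranteed from $N$ observations is $N^{-(\alpha-1)/(3\alpha-1)}$, up to logarithms. The upper bound holds on arbitrary finite regions. The lower bound comes from one explicit field, observed on cubes, and holds for all small bandwidths $b\ge1/N$ at once. For $2<\alpha<4$, and for $\mathbb L^p$ coefficients with $p>2$, we improve the known exponent but do not determine the best one.

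## 1. Introduction and main results

Let $(X_i)_{i\in\mathbb Z^d}$ be a stationary real field with marginal density $f$, observed on a finite set $\Lambda_n$. The estimator of Rosenblatt [12] and Parzen [11], with kernel $K$ and bandwidth $b_n$, is
$$f_n(x)=\frac1{|\Lambda_n|b_n}\sum_{i\in\Lambda_n}K\Big(\frac{x-X_i}{b_n}\Big).$$
When $f(x)>0$, its distance from the standard normal distribution function $\Phi$ is
$$D_n(x)=\sup_t|\mathbb P(U_n(x)\le t)-\Phi(t)|,\qquad U_n(x)=\frac{\sqrt{|\Lambda_n|b_n}\,(f_n(x)-\mathbb Ef_n(x))}{(f(x)\int K^2)^{1/2}}.$$
For independent data with Lipschitz $f$, the Berry–Esseen theorem gives $D_n(x)=O(b_n+(|\Lambda_n|b_n)^{-1/2})$. At best this is $O(|\Lambda_n|^{-1/3})$.

Without mixing assumptions, asymptotic normality was proved by Wu and Mielniczuk [15] for linear processes and by Wang and Woodroofe [13] for causal linear fields. El Machkouri [4] treated all fields of the form
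$$X_i=g(\varepsilon_{i-s};\,s\in\mathbb Z^d),\qquad(\varepsilon_s)\text{ i.i.d.}\tag{1}$$
His conditions use the coefficients $\delta_{i,p}=\|X_i-X_i^*\|_p$ of [14, 5], where $X_i^*$ is computed with an independent copy in place of $\varepsilon_0$. We write $\delta_i=\delta_{i,2}$, and $|i|$ for the maximum norm. Our assumptions are the following.

- **(H1)** $f$ is Lipschitz and $f(x)>0$.
- **(H2)** $K$ is a Lipschitz probability density, and $t^2(K(t)+|K'(t)|)$ is essentially bounded.
- **(H3)** The pairs $(X_0,X_i)$, $i\neq0$, have uniformly bounded densities.
- **(H4)$_{\alpha,p}$** $X_0\in\mathbb L^p$ and $\sum_i|i|^{d\alpha}\delta_{i,p}<\infty$.

The Epanechnikov, triangular and Gaussian kernels satisfy (H2).

Under (H4)$_{\alpha,p}$, Theorem 3 of [4] gives $D_n(x)=O(|\Lambda_n|^{-\theta})$ for a suitable bandwidth, with
$$\theta=\theta(\alpha,\tau,p)=\Big(\frac12-\frac1\tau\Big)\frac{2(\alpha-1)-3(\tau-1)}{(\tau-1)(1+1/p)+\alpha-1},\qquad2<\tau\le3.\tag{2}$$
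Its proof also uses (H1), (H3) and a Lipschitz kernel. Remark 5 of [4] singles out the case $p=2$, $\tau=3$, $\alpha>4$, where $\theta=(\alpha-4)/(3\alpha+6)$.

We know of no later improvement of (2) and of no lower bound in this setting. Jirak [8, 9] and Giraudo [6] obtained rates under physical dependence for sums of a fixed sequence or field. Here the summands change with $n$ and become increasingly singular. Kuffner, Lee and Young [10] consider the density estimator itself, for strongly mixing sequences with bounded higher-order joint densities.

We determine the best exponent in the whole range of Remark 5 of [4].

**Theorem 1.** *Let the field (1) satisfy (H1), (H3) and (H4)$_{\alpha,2}$ with $\alpha\ge4$, and let $K$ satisfy (H2). There is $\kappa>0$ such that, for every nonempty finite $\Lambda_n$ and every $0<b_n\le1/2$,*
$$D_n(x)\le\kappa\Big(b_n^{\frac{\alpha-1}{\alpha+1}}|\log b_n|^{\frac2{\alpha+1}}+\frac1{\sqrt{|\Lambda_n|b_n}}\Big).$$
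*If $2<\alpha<4$, the same holds with the first term replaced by $b_n^{(\alpha-2)/(\alpha+1)}$.*

**Theorem 2.** *Let $d\ge1$, $\alpha>1$ and $2\le p<\infty$, and let $K$ satisfy (H2). There are constants $c,b_0>0$ and a bounded field (1), satisfying (H1) at $x=0$, (H3) and (H4)$_{\alpha,p}$, such that*
$$D_n(0)\ge\frac c{(\log|\Lambda_n|)^4}\Big(b_n^{\frac{\alpha-2/p}{\alpha+1}}+\frac1{\sqrt{|\Lambda_n|b_n}}\Big)$$
*for every cube $\Lambda_n$ and every $b_n$ with $|\Lambda_n|^{-1}\le b_n\le b_0$.*

Fix $d$ and $K$. Call $\theta$ *attainable* if, for every field and point satisfying (H1), (H3) and (H4)$_{\alpha,p}$, and all regions with $|\Lambda_n|\to\infty$, some bandwidths with $b_n\to0$ and $|\Lambda_n|b_n\to\infty$ give $D_n(x)=O(|\Lambda_n|^{-\theta})$. These bandwidths may depend on the law of the field. Let $\theta^*(\alpha,p)$ be the supremum of the attainable exponents.

**Theorem 3.** *For every $d\ge1$, every kernel satisfying (H2) and every $\alpha\ge4$,*
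$$\theta^*(\alpha,2)=\frac{\alpha-1}{3\alpha-1}.$$
*For all $\alpha>2$ and $2\le p<\infty$,*
$$\frac{\alpha-2}{3\alpha-3}\le\theta^*(\alpha,2)\le\theta^*(\alpha,p)\le\frac{\alpha-2/p}{3\alpha+1-4/p}<\frac13.$$

**Remark 1.** The exponent (2) is positive only if $\alpha>5/2$. It is then at most $(2\alpha-5)/(6\alpha)$, which is less than $(\alpha-2)/(3\alpha-3)$. So, for kernels satisfying (H2), Theorem 3 improves every nontrivial case of (2), using second moments only. It also shows that no condition (H4)$_{\alpha,p}$ guarantees the exponent $1/3$ of independent data.

**Remark 2.** Under (H4)$_{\alpha,2}$, the innovations within distance $m$ determine $X_0$ up to an $\mathbb L^2$ error $O(m^{-d\alpha})$. This fact alone cannot give Theorem 1 for $\alpha\ge4$. Indeed, by (3) and (4) below, the field of Theorem 2 with parameters $(\alpha-\frac12,2)$ has the same approximation rate. The extra information in (H4) is that influential remote innovations are sparse. We exploit it through Shearer's entropy inequality [2], applied along a sequence of shrinking windows. The use of entropy to show that a rare event says little about most coordinates is familiar from, for instance, [7].

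**Remark 3.** The first term in Theorem 2 is caused by slow convergence of the variance, a mechanism that Jirak [9] uses for partial sums. The second term is caused by skewness.

## 2. Illustration

The table compares the two exponents for $p=2$. Its last line gives the bandwidth which achieves ours, up to a logarithm.

| $\alpha$ | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|
| $(\alpha-4)/(3\alpha+6)$, from [4] | 0 | 0.048 | 0.083 | 0.167 | 0.242 |
| $\theta^*(\alpha,2)$ | 0.273 | 0.286 | 0.294 | 0.310 | 0.322 |
| $-\log b_n/\log\lvert\Lambda_n\rvert$ | 0.455 | 0.429 | 0.412 | 0.379 | 0.356 |

We now construct the field of Theorem 2. It differs from an i.i.d. field only where two nearby sites both take values very close to $0$. Such changes are both small and rare, so they contribute little to $\delta_{i,p}$.

Choose $y_0\ne0$ with $K(-y_0)>0$. After a reflection we may assume $y_0>0$. Choose $c_0>0$, $\beta>1$ and an integer $k_0\ge1$ such that
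$$K(-t)\ge2c_0\ \text{ on }[y_0/\beta,\,y_0\beta],\qquad K(-t)\le c_0\ \text{ for }t\ge y_0\beta^{k_0-1}.$$
Put $J_k=(\beta^{-k-1},\beta^{-k}]$. Let $J_k^+$ be the left half of $J_k$, and let $r_k$ be its length. Let $J_k^-$ be a translate of $J_k^+$ inside the right half of $J_{k-k_0}$. The intervals $J_k^\pm$ are pairwise disjoint. Set
$$n_k=\Big\lfloor\big(k^{-2}r_k^{-1-2/p}\big)^{\frac1{d(\alpha+1)}}\Big\rfloor.$$
Since $1+2/p<\alpha+1$, there is $k_1$ such that for all $k\ge k_1$ we have $n_k\ge1$, $J_k^\pm\subset(0,\frac14]$ and $4(2n_k+1)^dr_k\le\frac12$. Only these $k$ are used.

Let the $\varepsilon_i$ be i.i.d. with a compactly supported Lipschitz density $f$ which equals $1$ on $[-\frac14,\frac14]$. If $\varepsilon_i\in J_k^\pm$, we say that site $i$ has *type* $k$ and *sign* $\pm$. Its *position* is the distance from $\varepsilon_i$ to the left end of that interval.

Two distinct sites are *partners* if they have the same type $k$, lie within distance $n_k$ of each other, and no third site of type $k$ lies within distance $n_k$ of either. A site has at most one partner.

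If $i$ has a partner which precedes it lexicographically, let $X_i$ be the point with the type and position of $i$ and the sign of that partner. Otherwise let $X_i=\varepsilon_i$. This rule commutes with translations, so it defines a bounded field of the form (1).

## 3. Proofs

The lemmas stated in this section are proved in the appendix. We take $x=0$ and write
$$b=b_n,\quad N=|\Lambda_n|,\quad\ell=\log(1/b),\quad h(y)=K(-y/b),\quad v^2=Nbf(0)\textstyle\int K^2.$$
Thus $U=U_n(0)=v^{-1}\sum_{i\in\Lambda_n}(h(X_i)-\mathbb Eh(X_i))$. The positive constants $\kappa$ and $c$ may change from line to line. They depend only on $d,\alpha,p,K$ and the law of the field.

We often use the Efron–Stein inequality [3] in the following form. If $Y$ is obtained from $X_j$ by replacing all innovations outside a set $S$ with independent copies, then
$$\|X_j-Y\|_2^2=2\,\mathbb E\operatorname{Var}(X_j\mid\varepsilon_s,\,s\in S)\le\sum_{s\notin S}\delta_{j-s}^2.\tag{3}$$

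### 3.1. Proof of Theorem 1

Since $D_n\le1$, we may assume that $b$ is small and $Nb\ge1$. Put
$$\gamma=\tfrac{\alpha-1}{\alpha+1},\quad\rho=b^\gamma\ell^{2/(\alpha+1)}\quad\text{if }\alpha\ge4;\qquad\qquad\gamma=\tfrac{\alpha-2}{\alpha+1},\quad\rho=b^\gamma\quad\text{if }2<\alpha<4.$$
Let $\lambda=3(1+\gamma)/(2\alpha-1)$, $m_1=\lceil b^{-\lambda/d}\rceil$ and $L_1=m_1^d$. In both cases $\lambda<1$ and $\lambda(\alpha-1)\ge1+\gamma$. Hence
$$L_1b\le1,\qquad L_1^{1-\alpha}\le b\rho,\qquad L_1^{1-2\alpha}b^{-3}\le\rho^3.\tag{4}$$

A *bump at $y$* is a $b^{-1}$-Lipschitz function $\varphi:\mathbb R\to[0,1]$ which vanishes outside $[y-b,y+b]$. Multiplying $h$ by the partition of unity $(1-|y/b-k|)_+$, $k\in\mathbb Z$, and using (H2), we obtain
$$h=\sum_{k\in\mathbb Z}c_k\varphi_k,\qquad c_k=\kappa(1+|k|)^{-2},\qquad\varphi_k\text{ a bump at }kb.\tag{5}$$
For $B\subset\mathbb Z^d$, let $M_B(y)=\#\{j\in B:|X_j-y|\le b\}$. In the next three lemmas, $\varphi$ and $\varphi'$ are arbitrary bumps at arbitrary points $y$ and $y'$.

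**Lemma 1.** *For $i\ne0$, $\ |\operatorname{Cov}(\varphi(X_0),\varphi'(X_i))|\le\kappa\min(b^2,|i|^{-d\alpha})$.*

**Lemma 2.** *Let $\alpha\ge4$. Let $Q,Q'$ be cubes of side $m$ at distance greater than $2m$, with $L=m^d\le1/b$. Put $M=M_Q(y)$, $M'=M_{Q'}(y')$ and $\Gamma=\ell^2(L^{1-\alpha}+L^3b^3)$. Then*
$$\mathbb E[MM';\,MM'\ge2]\le\kappa\Gamma.$$

**Lemma 3.** *In the setting of Lemma 2,*
$$\sum_{j\in Q,\,i\in Q'}|\operatorname{Cov}(\varphi(X_j),\varphi'(X_i))|\le\kappa\big(\Gamma+bL^{(3-\alpha)/2}+b^{-1}L^{2-2\alpha}\big).$$

**Step 1: the variance.** We claim that
$$\sum_{i\ne0}|\operatorname{Cov}(\varphi(X_0),\varphi'(X_i))|\le\kappa b\rho.\tag{6}$$
By Lemma 1 and (4), the lags $|i|>m_1$ contribute at most $\kappa L_1^{1-\alpha}\le\kappa b\rho$. If $\alpha<4$, then $\lambda=1-\gamma$, and the other lags contribute at most $\kappa L_1b^2\le\kappa b\rho$.

Let $\alpha\ge4$ and $R=(\ell/b)^{2/(\alpha+1)}$, so that $Rb^2=\ell^2R^{-\alpha}=b\rho$. The lags with $|i|^d\le8^dR$ contribute at most $\kappa b\rho$. Each remaining lag lies in a shell $4m<|i|\le8m$, where $m$ is a power of $2$ and $R\le L=m^d\le L_1$.

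Tile $\mathbb Z^d$ by cubes of side $m$ and fix a tile $Q$. The shells centred at the points of $Q$ meet a bounded number of tiles, all at distance greater than $2m$ from $Q$. By stationarity, one shell therefore contributes at most $\kappa/L$ times the bound of Lemma 3. Summing over $m$ gives at most
$$\kappa\big(\ell^2R^{-\alpha}+\ell^2L_1^2b^3+bR^{(1-\alpha)/2}+b^{-1}R^{1-2\alpha}\big).\tag{7}$$
The first term equals $b\rho$ and the third equals $b\rho/\ell$. The fourth is at most $R^{-\alpha}$, because $R^{1-\alpha}\le b^{2\gamma}\le b$. The second is $o(b^{1+\gamma})$, because the inequality $2\lambda<2-\gamma$ is equivalent to $2\alpha^2-7\alpha-3>0$, which holds for $\alpha\ge4$. This proves (6).

By (H1) and (H2), $\operatorname{Var}h(X_0)=bf(0)\int K^2+O(b^2)$. Together with (5) and (6), this gives
$$|\mathbb EU^2-1|\le\kappa\rho.\tag{8}$$

**Step 2: clusters.** We claim that there is $\kappa_0\ge1$ such that, for every $y$ and every subset $B$ of a cube of side $m_1$,
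$$\mathbb E[M_B(y)^2;\,M_B(y)>\kappa_0]\le\kappa|B|b\rho.\tag{9}$$
Call $j$ *marked* if $|X_j-y|\le b$. A pair $(j,i)$ of distinct marked sites is *crowded* if a third marked site lies within distance $|i-j|/16$ of one of them. Let $C_j$ be the number of crowded pairs $(j,i)$ with $|i-j|\le m_1$.

Fix a marked site $j$, and let $r$ be its distance to the nearest other marked site. The marked sites $i\ne j$ for which $(j,i)$ is not crowded satisfy $r\le|i-j|<16r$, and they are more than $r/16$ apart. Their number is thus bounded in terms of $d$. Hence, for a suitable $\kappa_0$,
$$M_B^2\le\tfrac12\kappa_0M_B+\sum_{j\in B}C_j.$$
It remains to show that $\mathbb EC_0\le\kappa b\rho$.

Assumption (H3) handles all lags when $\alpha<4$, and the lags $|i|^d\le8^dR$ when $\alpha\ge4$. Consider one of the remaining shells, and shift the tiling of side $m$ uniformly at random. For a crowded pair, the third site is within distance $m/2$ of one member. It shares a tile with that member with probability at least $2^{-d}$.

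By stationarity, the shell therefore contributes at most
$$2^dL^{-1}\sum_{Q'}\mathbb E[M_QM_{Q'};\,M_QM_{Q'}\ge2]\le\kappa\Gamma/L$$
to $\mathbb EC_0$. Here $Q'$ runs over the tiles of Step 1, and we used Lemma 2. The sum over $m$ is bounded by the first two terms of (7). This proves (9).

**Step 3: a finitely dependent approximation.** Tile $\mathbb Z^d$ by the cubes $Q_z=Q_0+m_1z$ of side $m_1$. Put $B_z=\Lambda_n\cap Q_z$ and
$$\xi_z=v^{-1}\sum_{j\in B_z}(h(X_j)-\mathbb Eh(X_j)).$$
Define $\xi_z'$ by replacing the innovations outside $\bigcup_{|w-z|\le1}Q_w$ with a fresh i.i.d. family, chosen independently for each $z$. Then $\xi_z'$ has the law of $\xi_z$. Moreover $(\xi'_z)$ is $2$-dependent: subfamilies at distance greater than $2$ are independent. Put $U'=\sum_z\xi_z'$.

Let $\omega_z=\sum_{|s|>m_1}\delta_s$ for $|z|\le1$, and $\omega_z=\sum_{s\in Q_z-Q_0}\delta_s$ otherwise. Then $\sum_z\omega_z\le\kappa L_1^{-\alpha}$. By (3),
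$$\|\xi_z-\xi_z'\|_2\le\kappa(vb)^{-1}|B_z|\,\omega_0.$$
Resampling any of the underlying variables changes $\xi_z-\xi_z'$ by at most twice this amount in $\mathbb L^2$. If $|z-w|\ge2$, resampling the innovations in $Q_w$ affects only $\xi_z$, and (3) applies again. In all cases, resampling $Q_w$ changes $\xi_z-\xi'_z$ by at most $\kappa(vb)^{-1}|B_z|\omega_{z-w}$ in $\mathbb L^2$.

Apply the Efron–Stein inequality to $U-U'$, treating each tile and each fresh family as one variable. With Young's convolution inequality and (4), we get
$$\|U-U'\|_2^2\le\frac{\kappa L_1^{-2\alpha}}{v^2b^2}\sum_z|B_z|^2\le\kappa L_1^{1-2\alpha}b^{-3}\le\kappa\rho^3.\tag{10}$$
Consequently $\mathbb P(|U-U'|>\rho)\le\kappa\rho$ and, by (8), $|\mathbb EU'^2-1|\le\kappa\rho$.

**Step 4: normal approximation.** As in [4], we rely on a theorem of Chen and Shao [1], but we apply it to truncated block sums. Let $\Psi(t)=t^3/(1+t)$. On $[0,\infty)$ this function is convex and increasing, and it lies between $\frac12\min(t^2,t^3)$ and $\min(t^2,t^3)$.

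**Lemma 4.** *Let $S=\sum_z\zeta_z$ be the sum of a finite, centred, square-integrable, $2$-dependent field on $\mathbb Z^d$. Then*
$$\sup_t|\mathbb P(S\le t)-\Phi(t)|\le\kappa\Big(\sum_z\mathbb E\Psi(|\zeta_z|)+|\mathbb ES^2-1|\Big).$$

By (5), $|\xi_z|\le\kappa v^{-1}\sum_kc_k(M_{B_z}(kb)+|B_z|b)$. Jensen's inequality gives
$$\mathbb E\Psi(|\xi_z|)\le\kappa\sup_y\mathbb E\Psi\Big(\frac{M_{B_z}(y)+|B_z|b}v\Big)\le\kappa|B_z|b\,(v^{-3}+\rho v^{-2}).$$
For the last inequality, recall that $|B_z|b\le1$. On $\{M_{B_z}\le\kappa_0\}$ we used $\Psi(t)\le t^3$ and $\mathbb EM_{B_z}\le\kappa|B_z|b$. On the complement we used $\Psi(t)\le t^2$ and (9).

Lemma 4 now bounds the Kolmogorov distance for $U'$ by $\kappa(v^{-1}+\rho)$. Since $\mathbb P(|U-U'|>\rho)\le\kappa\rho$, the same bound holds for $U$. $\square$

### 3.2. Proof of Theorem 2

We use the field of Section 2, and now put $\gamma=(\alpha-2/p)/(\alpha+1)\in(0,1)$.

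**The assumptions.** Let $\mathcal A$ be generated by the types, the positions, and the innovations at sites with no type. Given $\mathcal A$, the signs $\sigma_i$ of the innovations are independent and fair. So $X_i$ has the same conditional law as $\varepsilon_i$, and hence has density $f$. The conditional law of $(X_0,X_i)$ is at most twice that of $(\varepsilon_0,\varepsilon_i)$, which gives (H3).

Let $i\ne0$. Replacing $\varepsilon_0$ can change $X_i$ only if $i$ has a type $k$ with $|i|\le2n_k$, and $\varepsilon_0$ or its copy has type $k$. For each $k$ this has probability at most $8r_k^2$, and the change is at most $\kappa r_k$. Therefore
$$\delta_{i,p}\le\kappa\sum_{k:\,2n_k\ge|i|}r_k^{1+2/p}\le\kappa|i|^{-d(\alpha+1)}.\tag{11}$$
The first inequality in (11) gives
$$\sum_i|i|^{d\alpha}\delta_{i,p}\le\kappa\sum_kn_k^{d(\alpha+1)}r_k^{1+2/p}\le\kappa\sum_kk^{-2}<\infty.$$
The second inequality, inserted in (3), gives the approximation rate quoted in Remark 2.

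**Second and third moments.** Write $h(\varepsilon_i)=\bar h_i+\sigma_i\hat h_i$, where $\bar h_i=\mathbb E(h(\varepsilon_i)\mid\mathcal A)$, and $\hat h_i=0$ at sites with no type. The pairs $(\bar h_i,\hat h_i)$ are i.i.d. and $\mathcal A$-measurable. They satisfy $|\hat h_i|\le\bar h_i\le\kappa$ and $\mathbb E\bar h_i\le\kappa b$. With sums over $\Lambda_n$, put
$$\bar W=\sum_i(\bar h_i-\mathbb E\bar h_i),\qquad V=\sum_i\hat h_i^2,\qquad V'=\sum_{i\ne j}\hat h_i\hat h_j\mathbf 1\{i,j\text{ are partners}\}.$$
Each site has at most one partner, so $|V'|\le V$.

Let $W=vU$. Given $\mathcal A$, the variable $W-\bar W$ is a Rademacher sum with variance $V+V'$. For $W_0=\sum_i(h(\varepsilon_i)-\mathbb Eh(\varepsilon_i))$, the same holds with variance $V$. Hence
$$\mathbb EW^2=\mathbb EW_0^2+\mathbb EV',\qquad\mathbb EW^3=\mathbb EW_0^3+3\,\mathbb E(\bar WV').$$
Here $\mathbb EW_0^2=v^2(1+O(b))$ and $\mathbb EW_0^3=Nb(\int K^3+O(b))$.

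Put $w_k=\mathbb E(\hat h_0;\text{ type }k)=\int_{J_k^+}h-\int_{J_k^-}h$. By independence and the choice of $k_1$, each pair with $0<|i-j|\le n_k$ contributes at least $w_k^2/2$ to $\mathbb EV'$ through type $k$. In particular all contributions are nonnegative.

For small $b$, choose $k$ with $by_0<\beta^{-k}\le\beta by_0$. Then $w_k\ge c_0r_k\ge cb$, and $n_k^d$ has order $b^{\gamma-1}\ell^{-2/(\alpha+1)}$. Since $N\ge1/b$, the side of the cube exceeds $n_k$, so there are at least $Nn_k^d$ such ordered pairs. As $\gamma<1$ and $\alpha>1$, we obtain for small $b$
$$\mathbb EU^2-1\ge cb^\gamma/\ell.\tag{12}$$

Next, expand $\mathbb E(\bar WV')$ over the pair $(i,j)$, its type $k$, and the index $l$ in $\bar W$. We have $\mathbb E(|\hat h_0|;\text{ type }k)\le\kappa\min(b,r_k)$. There are three cases.

- If $l\in\{i,j\}$, the term is at most $\kappa\min(b,r_k)^2$ in absolute value.
- If $l$ is another site within distance $n_k$ of $i$ or $j$, the term carries the additional factor $|\mathbb E(\bar h_l-\mathbb E\bar h_l;\text{ not type }k)|\le\kappa r_k$.
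- For all other $l$, the term vanishes.

Since $n_k^dr_k\le1$ and $n_k^d\le r_k^{\gamma-1}$,
$$|\mathbb E(\bar WV')|\le\kappa N\sum_kr_k^{\gamma-1}\min(b,r_k)^2\le\kappa Nb^{1+\gamma}.$$
Because $\int K^3>0$, it follows for small $b$ that
$$\mathbb EU^3\ge c(Nb)^{-1/2}.\tag{13}$$

**From moments to the Kolmogorov distance.** The sub-Gaussian bound for Rademacher sums and the inequality $v\ge c$ give
$$\mathbb Ee^{\pm U}\le\mathbb Ee^{\pm\bar W/v+V/v^2}\le(1+\kappa b/v^2)^N\le\kappa.$$
With $D=D_n(0)$, we thus have $|\mathbb P(U\le t)-\Phi(t)|\le\min(D,\kappa e^{-|t|})$. Integrating this against $2|t|+3t^2$ and using (12) and (13), we obtain
$$b^\gamma/\ell+(Nb)^{-1/2}\le\kappa D\log^3(2/D).$$
The left side is at least $N^{-1/2}$. Hence $D\ge c/N$, and so $\log(2/D)\le\kappa\log N$. Since also $\ell\le\log N$, the theorem follows. $\square$

### 3.3. Proof of Theorem 3

For $\gamma>0$, the minimum over $b$ of $b^\gamma+(Nb)^{-1/2}$ has order $N^{-\gamma/(1+2\gamma)}$. This order is reached at $b=N^{-1/(1+2\gamma)}$. Apply this to the three values of $\gamma$ in Theorems 1 and 2, and note that $\delta_{i,2}\le\delta_{i,p}$. $\square$

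## 4. Appendix

In Lemmas 1–3 we subtract $y$ from the variables on the first side and $y'$ from those on the second. This affects neither the density bounds nor (3), so we take $y=y'=0$.

*Proof of Lemma 1.* The bound $\kappa b^2$ follows from (H3) and the boundedness of $f$. So suppose that $\tau=|i|^{-d\alpha}\le b^2$. For $j=0$ and $j=i$, define $Y_j$ by keeping the innovations at distance less than $|i|/2$ from $j$ and resampling the rest, independently for the two values of $j$. Then $Y_0$ and $Y_i$ are independent, $Y_j$ has the law of $X_j$, and $\|X_j-Y_j\|_2\le\kappa\tau$.

Outside an event of probability at most $\kappa\tau^2/b^2\le\kappa\tau$, both displacements are at most $b$. In that case
$$|\varphi(X_0)\varphi'(X_i)-\varphi(Y_0)\varphi'(Y_i)|\le\frac{|X_0-Y_0|+|X_i-Y_i|}b\,\mathbf 1\{|Y_0|,|Y_i|\le2b\}.$$
By the Cauchy–Schwarz inequality, the right side has mean at most $\kappa\tau$. $\square$

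*Proof of Lemma 2.* Put $\Delta=L^{-\alpha}$ and $u=\max(b,\sqrt\Delta)$. Since $\alpha\ge4$ and $Lb\le1$,
$$Lu\le1,\qquad\Delta^2/u^2\le\Delta,\qquad(Lu)^3\le L\Delta+L^3b^3.\tag{14}$$
Let $P$ and $P'$ be the $m$-neighbourhoods of $Q$ and $Q'$. They are disjoint. Define $(Y_j)_{j\in Q}$ by replacing the innovations outside $P$ with one fresh i.i.d. family. Define $(Y_i)_{i\in Q'}$ in the same way, using $P'$ and a second fresh family. These two vectors are independent, each has the law of the corresponding vector of $X$'s, and $\|X_j-Y_j\|_2\le\kappa\Delta$. Primes will denote the objects attached to $Q'$.

For $t\ge b$, let
$$\nu(t)=\#\{j\in Q:|Y_j|\le3t\},\qquad\zeta(t)=\#\{j\in Q:|X_j-Y_j|>t\}.$$
Let $r$ be a power of $2$. If $M\ge r$, then $\nu(t)>r/2$ or $\zeta(t)\ge r/2$. Markov's inequality, applied to $\zeta$, $\nu$ and $\nu(\nu-1)$, gives with (H3)
$$\mathbb P\big(\zeta(t)\ge\tfrac r2\big)\le\frac{\kappa L\Delta^2}{rt^2},\qquad\mathbb P\big(\nu(t)>\tfrac r2\big)\le\begin{cases}\kappa Lt,&r=1,\\ \kappa(Lt/r)^2,&r\ge2.\end{cases}\tag{15}$$

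Let $r,r'$ be powers of $2$ with $rr'\ge2$. Use $t=u\sqrt{r'}$ on $Q$ and $t'=u\sqrt r$ on $Q'$. Since $\nu$ and $\nu'$ are independent,
$$rr'\,\mathbb P(M\ge r,\,M'\ge r')\le\kappa\big(L\Delta^2/u^2+(Lu)^3+(Lu)^4\big)\le\kappa(L\Delta+L^3b^3).$$
There are at most $\kappa\ell^2$ such pairs with $r,r'\le L$. Summing over them proves the lemma. $\square$

For Lemma 3 we need the following consequence of Shearer's inequality. Put $\psi_t(y)=\min(y^2,t|y|)$.

**Lemma 5.** *Let $V\in[0,1]$ be a function of finitely many independent variables, with $\mathbb EV\le t$. Let $O_1,\dots,O_L$ be sets of these variables, each variable belonging to at most $r$ of them. Then*
$$\sum_i\mathbb E\psi_t\big(\mathbb E(V\mid O_i)-\mathbb EV\big)\le4rt^2\log(e+1/t).$$

*Proof.* Assume $\mu=\mathbb EV>0$, and tilt the product law by the density $V/\mu$. Let $\mathcal H(O)$ be the relative entropy of the tilted law of the variables in $O$ with respect to their original law.

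Order the variables. By the chain rule, $\mathcal H(O)$ is a sum of conditional relative entropies, one for each variable of $O$. The original law is a product. So, by convexity, each term can only increase if we condition on all earlier variables instead of those in $O$. Hence $\sum_i\mathcal H(O_i)$ is at most $r$ times the total relative entropy, which is at most $\log(1/\mu)$.

For $Z=\mathbb E(V\mid O)$, Taylor's formula gives
$$\mu\mathcal H(O)=\mathbb E\Big(Z\log\frac Z\mu-Z+\mu\Big)\ge\mathbb E\frac{(Z-\mu)^2}{2\max(Z,\mu)}\ge\frac1{4t}\mathbb E\psi_t(Z-\mu).$$
Finally, $\mu\log(1/\mu)\le t\log(e+1/t)$. $\square$

*Proof of Lemma 3.* We keep the notation of the proof of Lemma 2. Every definition and estimate for $j\in Q$ has a mirror image for $i\in Q'$. The symbol $\sum$ with no index denotes the sum over $(j,i)\in Q\times Q'$.

**Step 1: one site in each cube.** Let $E_j$ be the event that $j$ is the only site of $Q$ with $|Y_j|\le3u$. These events are disjoint.

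Suppose that $M=M'=1$ and $\zeta(u)=\zeta'(u)=0$. Then the two sites $j,i$ counted by $M,M'$ satisfy $E_j\cap E_i$, unless $\nu(u)\nu'(u)\ge2$. Therefore Lemma 2, (14) and (15) give
$$\sum\mathbb E\big[\varphi(X_j)\varphi'(X_i)(1-\mathbf 1_{E_j\cap E_i})\big]\le\kappa\Gamma.\tag{16}$$

**Step 2: keeping few remote innovations.** Let $F_0\subset F_1\subset\cdots$, where $F_k$ consists of $2^k-1$ sites with the largest $\delta_s$ among those with $|s|>m$. Every other site with $|s|>m$ has $\delta_s\le\kappa\Delta2^{-k}$.

Put $S_{j,k}=P\cup(j-F_k)$. Define $X_{j,k}$ from $X_j$ by taking the innovations outside $S_{j,k}$ from the fresh family used for $Y_j$. Thus $X_{j,0}=Y_j$, and $X_{j,k}$ has the law of $X_j$. With $u_k=2^{-k/2}u$, (3) and (14) give
$$\|X_j-X_{j,k}\|_2^2\le\kappa\Delta^22^{-k}\le\kappa\Delta u_k^2,\qquad\|X_{j,k}-Y_j\|_2\le\kappa\Delta.\tag{17}$$

Let $q$ be the largest $k$ with $u_k\ge b$. Then $q\le\kappa\ell$ and $u_q<2b$. Define
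$$A_{j,k}=E_j\cap\bigcap_{l\le k}\{|X_{j,l}|\le3u_l\},\qquad H_j=\varphi(X_{j,q})\mathbf 1_{A_{j,q}},\qquad G_j=\bigcup_{k\le q}\{|X_j-X_{j,k}|>u_k\}.$$
By (17), $\mathbb P(G_j)\le\kappa\ell\Delta$.

Outside $G_j$, if $\varphi(X_j)$ or $\varphi(X_{j,q})$ is nonzero, then $|X_j|\le b+u_q\le3b$ and $|X_{j,l}|\le3u_l$ for all $l\le q$. Consequently $|\varphi(X_j)\varphi'(X_i)\mathbf 1_{E_j\cap E_i}-H_jH_i|$ is at most
$$\mathbf 1_{E_j\cap E_i}\Big(\mathbf 1_{G_j}+\mathbf 1_{G_i}+\frac{|X_j-X_{j,q}|+|X_i-X_{i,q}|}b\,\mathbf 1\{|X_j|,|X_i|\le3b\}\Big).$$
Since the events $E_i$ are disjoint,
$$\sum\mathbb P(E_i\cap G_j)\le\kappa\ell L\Delta,\qquad\sum\mathbb E\big[\mathbf 1_{E_i}|X_j-X_{j,q}|^2\big]\le\kappa L\Delta b^2.$$
By (H3), $\sum\mathbb P(|X_j|,|X_i|\le3b)\le\kappa L^2b^2$. The Cauchy–Schwarz inequality and (16) now give
$$\sum\mathbb E|\varphi(X_j)\varphi'(X_i)-H_jH_i|\le\kappa\big(\Gamma+Lb\sqrt{L\Delta}\big).\tag{18}$$

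Outside $G_j$, the inequality $H_j\ne\varphi(X_{j,q})$ forces $|Y_j|\le3u$ and $|Y_l|\le3u$ for some other $l\in Q$. Hence $e_j=\mathbb E|H_j-\varphi(X_{j,q})|$ satisfies
$$e_j\le\kappa(\ell\Delta+Lu^2),\qquad\sum be_j\le\kappa\Gamma.\tag{19}$$
The products of the means differ by at most $\kappa b(e_j+e_i)$. In view of (18) and (19), it remains to prove
$$\sum|\operatorname{Cov}(H_j,H_i)|\le\kappa\Theta,\qquad\text{where }\Theta=\Gamma+L^2\Delta^2/b.\tag{20}$$
If $q=0$, these covariances vanish. So assume $q\ge1$, in which case $2^ku_k^2=\Delta$.

**Step 3: the shared innovations carry little information.** For a given pair $(j,i)$, let $\mathcal O_k$ be generated by the innovations in $S_{j,k}\cap S_{i,k}$. Then $\mathcal O_0$ is trivial. Put
$$t_k=24\|f\|_\infty u_k,\qquad\pi_k=\mathbb P(|Y_j|\le6u_k\mid\mathcal O_k),$$
so that $\mathbb E\pi_k\le t_k/2$.

The variable $Y_j$ depends only on the innovations in $P$ and on one fresh family, which we count as a single variable. A site of $P$ belongs to $S_{i,k}$ for fewer than $2^k$ values of $i$. We may therefore apply Lemma 5 for each $j$, with $V_j=\mathbf 1\{|Y_j|\le6u_k\}$ or $V_j=\varphi(Y_j)$. For $k\le q$ this gives
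$$\sum\mathbb E\psi_{t_k}\big(\mathbb E(V_j\mid\mathcal O_k)-\mathbb EV_j\big)\le\kappa L2^ku_k^2\ell=\kappa\ell L\Delta.\tag{21}$$
Since $t_k(\pi_k-t_k)_+\le2\psi_{t_k}(\pi_k-\mathbb E\pi_k)$, it follows that
$$\sum t_k\,\mathbb E(\pi_k-t_k)_+\le\kappa\ell L\Delta.\tag{22}$$

Define
$$a_k=\big(\mathbb P(A_{j,k}\mid\mathcal O_k)-t_k\big)_+,\qquad\tilde a_k=\big(\mathbb P(A_{j,k}\mid\mathcal O_{k+1})-t_k\big)_+.$$
For $1\le k\le q$,
$$A_{j,k}\subset A_{j,k-1}\subset\{|Y_j|\le6u_k\}\cup\{|X_{j,k-1}-Y_j|>u_k\}.$$
By (17), both $\mathbb Ea_k$ and $\mathbb E\tilde a_{k-1}$ are therefore at most $\mathbb E(\pi_k-t_k)_++\kappa\Delta^2/u_k^2$. Using (22), $q\le\kappa\ell$ and $\sum_{k\le q}u_k^{-1}\le\kappa/b$, we obtain
$$\sum\ \sum_{k=1}^qt_k\,\mathbb E(a_k+\tilde a_{k-1})\le\kappa\Theta.\tag{23}$$

**Step 4: the two conditional probabilities are rarely large together.** For nonnegative numbers,
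$$z\le a+t\ \text{ and }\ z'\le a'+t\quad\Longrightarrow\quad zz'\le aa'+t(z+z').\tag{24}$$
This is clear if $\min(z,z')\le t$. Otherwise it follows from $aa'\ge(z-t)(z'-t)$.

Since $A_{j,k+1}\subset A_{j,k}$, we have $a_{k+1}\le\tilde a_k+t_k$. So (24) gives
$$\mathbb E(a_{k+1}a'_{k+1})\le\mathbb E(\tilde a_k\tilde a_k')+t_k\,\mathbb E(a_{k+1}+a'_{k+1}).$$
The variable $\tilde a_k$ is a function of innovations in $S_{j,k}$, and $\tilde a'_k$ is a function of innovations in $S_{i,k}$. They are thus conditionally independent given $\mathcal O_k$. Moreover,
$$\mathbb E(\tilde a_k\mid\mathcal O_k)\le\mathbb P(A_{j,k}\mid\mathcal O_k)\le a_k+t_k.$$
Applying (24) to the two conditional means gives
$$\mathbb E(\tilde a_k\tilde a'_k)\le\mathbb E(a_ka_k')+t_k\,\mathbb E(\tilde a_k+\tilde a_k').$$
Now $a_0=0$ and $t_k=\sqrt2\,t_{k+1}$. Summing over $0\le k<q$ and using (23), we get
$$\sum\mathbb E(a_qa_q')\le\kappa\Theta.\tag{25}$$

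**Step 5: conclusion.** Write $t=t_q$, $\eta=\mathbb E(H_j\mid\mathcal O_q)-\mathbb EH_j$ and $\bar\eta=\min(|\eta|,t)$. Given $\mathcal O_q$, the variables $H_j$ and $H_i$ are independent, so their covariance is $\mathbb E(\eta\eta')$. Since $0\le H_j\le\mathbf 1_{A_{j,q}}$ and $\mathbb EH_j\le t$, we have $|\eta|\le\bar\eta+a_q$. Hence
$$|\eta\eta'|\le\tfrac12(\bar\eta^2+\bar\eta'^2)+t(a_q+a_q')+a_qa_q'.$$
By (23) and (25), it suffices to show that $\sum\mathbb E\bar\eta^2\le\kappa\Theta$.

Write $\eta=\eta_1+\eta_2+\eta_3$, where the three terms are the centred conditional means, given $\mathcal O_q$, of
$$\varphi(Y_j),\qquad\varphi(X_{j,q})-\varphi(Y_j),\qquad H_j-\varphi(X_{j,q}).$$
Then $\bar\eta^2\le3\sum_{r=1}^3\min(|\eta_r|,t)^2$. The first square is at most $\psi_t(\eta_1)$ and is controlled by (21). The third has mean at most $2te_j$ and is controlled by (19).

For the second, note that $\varphi(X_{j,q})-\varphi(Y_j)$ has mean zero, and that
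$$|\varphi(X_{j,q})-\varphi(Y_j)|\le b^{-1}|X_{j,q}-Y_j|\,\mathbf 1\{|Y_j|\le2b\}+b^{-2}|X_{j,q}-Y_j|^2.$$
Put $w=b^{-2}\mathbb E(|X_{j,q}-Y_j|^2\mid\mathcal O_q)$. The conditional Cauchy–Schwarz inequality gives
$$|\eta_2|\le\sqrt{w\pi_q}+w\le\sqrt{wt}+2w+(\pi_q-t)_+.$$
So $\min(|\eta_2|,t)^2\le\kappa t\,(w+(\pi_q-t)_+)$. By (17) and (22), the means of these quantities sum to at most $\kappa(L^2\Delta^2/b+\ell L\Delta)\le\kappa\Theta$. This proves (20) and the lemma. $\square$

*Proof of Lemma 4.* We use Theorem 2.6 of [1] in the following form. If the sum of a finite centred $m$-dependent field on $\mathbb Z^d$ has variance $1$, then its Kolmogorov distance to $\Phi$ is at most $75(10m+1)^{2d}$ times the sum of the third absolute moments of its terms.

Let $\chi=\sum_z\mathbb E\min(\zeta_z^2,|\zeta_z|^3)$. We may assume that $\chi+|\mathbb ES^2-1|$ is small. Put $\bar\zeta_z=\zeta_z\mathbf 1\{|\zeta_z|\le1\}$, $\hat\zeta_z=\zeta_z-\bar\zeta_z$ and $\bar S=\sum_z\bar\zeta_z$. Then
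$$\mathbb P(S\ne\bar S)\le\chi,\qquad|\mathbb E\bar S|\le\chi,\qquad\sum_z\mathbb E|\bar\zeta_z-\mathbb E\bar\zeta_z|^3\le8\chi.$$
Also $|\zeta_z\zeta_w-\bar\zeta_z\bar\zeta_w|\le\hat\zeta_z^2+\hat\zeta_w^2$ and $(\mathbb E\bar\zeta_z)^2\le\mathbb E\hat\zeta_z^2$. Summing over $|z-w|\le2$ gives $|\operatorname{Var}\bar S-\mathbb ES^2|\le\kappa\chi$.

Apply the quoted theorem to the standardized $\bar S$. Restoring its mean and variance changes the normal distribution function by at most $\kappa(\chi+|\mathbb ES^2-1|)$. $\square$
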